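# Tight Dimension Bounds for Retrieving Sets from Mean-Pooled Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean pooling represents a set of items by the average of their embeddings, and the set is read back by ranking all items against that average. Random embeddings of dimension $O(k^2\log m)$ make this work for every $k$-subset of $m$ items. It has been unclear how many dimensions are necessary, since ranking requires no margin and freely chosen queries need only $2k$ dimensions. We show that the least dimension at which all but a $\delta$ fraction of the $k$-subsets are retrieved is
$$\Theta\big(\min\{k\log(m/\delta),\ k^2/\delta\}\big)$$
whenever $m\ge 2k^2$ and $2^{-k}/m\le\delta\le 1/10$. Random embeddings are therefore optimal up to a critical number of items, beyond which the dimension stops growing. For smaller $\delta$, including $\delta=0$, we determine the dimension up to a factor of $\log k$. Retrieving all pairs takes $(1+o(1))\log_2 m$ dimensions. The lower bounds hold for arbitrary affine scores, with no assumption on norms, margins or precision.

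## 1 Introduction

Averaging is one of the most common ways to turn several vectors into one. It is used to form queries in retrieval, to bundle symbols in vector symbolic architectures (Plate, 1995), and to model how neural networks hold several features at once (Elhage et al., 2022). In each case, the constituents are meant to be recovered from the average by linear scores.

The dimension needed for such recovery drew renewed attention after Weller et al. (2025) argued that it limits which sets a retrieval model can return. Wang et al. (2026) showed that $2k$ dimensions suffice to return every set of at most $k$ out of $m$ items, provided each set gets a freely chosen query vector. They also introduced the *centroid setting*, in which the query must be the mean of the items, and proved an upper bound of $O(k^2\log m)$ for it. This placed the dimension of the centroid setting between $\Omega(k)$ and $O(k^2\log m)$.

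The difficulty in closing this gap is that a ranking has no scale. Scores may differ by arbitrarily little, items may have very different norms, and the cutoff may move with the query. Packing arguments therefore do not apply directly. Allowing errors makes matters harder, since a small fraction of the sets can then behave arbitrarily. In this paper we prove lower bounds that need no scale and that tolerate errors.

### 1.1 Main Contributions

Our main results (Theorems 4.3 and 4.4) bound the least dimension $D(m,k,\delta)$ at which mean pooling fails on at most a $\delta$ fraction of the $k$-subsets. Together with simple constructions, they give the following for $m\ge 2k^2$ and $\delta\le1/10$.

| Regime | $D(m,k,\delta)$ |
|---|---|
| $\delta\ge 2^{-k}/m$ | $\Theta(\min\{k\log(m/\delta),\,k^2/\delta\})$ |
| $m=k^{O(1)}$, any $\delta$ | $\Theta(\min\{k\log(m/\delta),\,k^2\})$ |
| $k=O(1)$, any $\delta$ | $\Theta(\min\{\log m,\,1/\delta\})$ |
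| $\delta=0$ | between $\Omega(k^2\log m/\log k)$ and $O(k^2\log m)$ |
| $k=2$, $\delta=0$ | $(1+o(1))\log_2 m$ |

The last two rows settle the centroid setting up to a factor of $\log k$, and with the sharp leading constant for pairs. The first row is our principal result. To our knowledge, neither its lower bound nor the saturation at $k^2/\delta$ was known.

Section 3 treats pairs, where the queries are midpoints and the geometry is easy to see. Section 4 treats general $k$ and $\delta$.

### 1.2 Related Work

**Embedding Dimension in Retrieval.** Beyond the works above, Bangachev et al. (2026) study how the best retrieval margin depends on the dimension. Jayaram et al. (2026) prove dimension lower bounds for approximating maximum inner products by single vectors. These results concern a margin or an approximation error, and do not constrain queries to be means.

**Superposition and Bundling.** Upper bounds of order $k\log(m/\delta)$ and $k^2\log m$ for random codes are standard (Thomas et al., 2021; Clarkson et al., 2023). The closest lower bound is that of Garg et al. (2026). They show that linear probes which recover *every* $k$-sparse input, to a fixed accuracy or through fixed thresholds, need $\Omega(k^2\log(m/k)/\log k)$ dimensions. Their proof combines Turán's theorem with a rank bound of Alon (2009). The second inequality of Theorem 4.4 uses the same combination, after a reduction that handles moving cutoffs and errors. Our other bounds use different arguments.

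**Encoding Arguments.** The proof of Theorem 4.3 encodes combinatorial data by a cell of a convex body, as Larsen and Nelson (2017) do. It also superposes sparse signals with geometrically decaying weights, as Do Ba et al. (2010) do. Both of those works start from a robustness guarantee. Here there is none, and most of our proof goes into extracting one.

## 2 Background on Mean-Pooled Retrieval

We write $[m]=\{1,\dots,m\}$ and set $1/0=\infty$. Logarithms are natural unless a base is shown, and asymptotic notation hides absolute constants.

**Definition 2.1 (Retrieval Scheme).** A scheme of dimension $d$ consists of vectors $u_1,\dots,u_m\in\mathbb R^d$ and affine functions $s_1,\dots,s_m:\mathbb R^d\to\mathbb R$. Write $x_S=\sum_{t\in S}u_t$. A $k$-subset $S\subset[m]$ is *retrieved* if
$$s_i(x_S/k)>s_j(x_S/k)\qquad\text{for all } i\in S,\ j\notin S.$$
The *error* of the scheme is the fraction of $k$-subsets that are not retrieved, and $D(m,k,\delta)$ is the least dimension of a scheme with error at most $\delta$.

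This covers ranking by inner product, by cosine similarity, and by Euclidean distance, for which $s_i(x)=2\langle u_i,x\rangle-\|u_i\|^2$. It also covers separate query and item embeddings, and an affine layer after pooling.

We call a scheme *spherical* if the $u_i$ are unit vectors and $s_i=\langle u_i,\cdot\rangle$. The three similarities then give the same ranking. All our constructions are spherical, so our bounds hold for each similarity separately.

## 3 Motivating the Bounds: The Midpoint Regime

Let $f_{ij}$ denote the linear part of $s_i-s_j$. All of our lower bounds use retrieval only through the following observation, which eliminates both the biases and the cutoff.

**Lemma 3.1 (Exchange).** If $P$ and $P'$ are retrieved, $i\in P\setminus P'$ and $j\in P'\setminus P$, then $f_{ij}(x_P-x_{P'})>0$.

*Proof.* The function $s_i-s_j$ is positive at $x_P/k$ and negative at $x_{P'}/k$. $\square$

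When $k=2$, every query is a midpoint. Under Euclidean ranking, $\{i,j\}$ is retrieved exactly when $\langle u_i-u_t,u_j-u_t\rangle>0$ for all other $t$. All pairs are thus retrieved exactly when the embeddings form an *acute set*. Such sets have at most $2^d$ points (Danzer and Grünbaum, 1962) and can have $2^{d-1}+1$ (Gerencsér and Harangi, 2019). Adapting those two arguments shows that the choice of scores hardly matters.

**Proposition 3.2 (All Pairs).** A scheme of dimension $d\ge1$ that retrieves all pairs has
$$m<d+1+2^{d+1}(d\log_2d+1).$$
Conversely, a spherical scheme of dimension $\lceil\log_2m\rceil+2$ retrieves all pairs. Hence $D(m,2,0)=(1+o(1))\log_2m$.

**Proof Sketch.** Let $K$ be the convex hull of some of the embeddings. By Lemma 3.1, the sets $(u_i+K)/2$ are disjoint as $i$ ranges over the other items. Adding $2^{d+1}$ items therefore doubles the volume of the hull, which can happen only $d\log_2d$ times. The full proof is in Appendix C.

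Here one item of the pair acts as noise for the other, and this noise supplies the missing scale. Errors can defeat the argument. If the items are split between two orthogonal unit circles in $\mathbb R^4$, then every pair with one item on each circle is retrieved, however large $m$ is. This is the configuration of Lenz (see Erdős, 1960). The noise is confined to a subspace, so it has no volume. We next determine how far this effect can be pushed.

## 4 Analyzing Mean Pooling on General Sets

### 4.1 General Setup

**Assumption 4.1 (Range of Parameters).** We have $k\ge2$, $m\ge2k^2$ and $0\le\delta\le1/10$.

**Discussion of Parameter Choices.** The condition on $m$ ensures that $k$ random items are likely to be distinct. We have not optimized the constants. Under this assumption $D(m,k,\delta)\ge1$, since a scheme of dimension zero retrieves at most one set.

The benchmark for our lower bounds is
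$$\Phi=\min\{k\log(m/\delta),\ k^2/\delta,\ k^2\log m\}.$$

**Proposition 4.2 (Constructions).** There is a spherical scheme of dimension $O(\Phi)$ with error at most $\delta$. There is also one of dimension at most $4k^2\lceil\log m/\log k\rceil^2$ with error $0$.

**Proof Sketch.** The first and third terms of $\Phi$ come from random signs. The second comes from placing the items on $\lceil k^2/\delta\rceil$ orthogonal circles. The last bound uses the codes of Kautz and Singleton (1964). Details are in Appendix C.

### 4.2 Main Results

We first give the dependence on the number of items.

**Theorem 4.3.** Under Assumption 4.1,
$$D(m,k,\delta)=\Omega\big(\min\{k\log m,\ k^2/\delta\}\big).$$

**Proof Sketch.** We add $R\approx\log(dk)$ random sets with weights $8^{-1},\dots,8^{-R}$, and round the sum to $O(dR)$ bits in a norm defined by $O(d)$ random anchor items. We then decode the sets in order. Later sets act as noise, which Lemma 3.1 controls after a small fraction of their items is revealed.

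The rounding error is also controlled, except along $O(\delta d/k)$ anchor directions on average. By Radon's theorem, each of these directions costs only $O(\log m)$ further bits. This is negligible unless $d$ is of order $k^2/\delta$. Otherwise, $O(dR)$ bits must carry $\Omega(Rk\log m)$ bits of information.

Next we give the dependence on the error.

**Theorem 4.4.** Under Assumption 4.1, both of the following hold:

1. (Moderate error): $D(m,k,\delta)=\Omega(\min\{k\log(1/\delta),\ k^2\})$.
2. (Very small error): $D(m,k,\delta)=\Omega(\min\{k\log(1/\delta),\ k^2\log m\}/\log k)$.

**Proof Sketch.** We pair up the items and evaluate differences of scores on differences of embeddings. This gives a matrix of rank at most $d$ in which a random signed sum of $k-1$ entries of a row rarely reaches the diagonal entry. Anti-concentration then forces a large principal submatrix to be close to the identity.

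Both theorems are proved in Appendix B. Combining them gives our characterization.

**Corollary 4.5.** Under Assumption 4.1:

1. If $\delta\ge2^{-k}/m$, then $D(m,k,\delta)=\Theta(\min\{k\log(m/\delta),\,k^2/\delta\})$.
2. For every $\delta$, we have $\Omega(\Phi/\log k)\le D(m,k,\delta)\le O(\Phi)$.
3. If $m\le k^C$, then $D(m,k,\delta)=\Theta(\min\{k\log(m/\delta),\,k^2\})$, with constants depending on $C$.

The same bounds hold for linear probes with fixed thresholds. Such probes rank correctly whenever they classify correctly, and every scheme in Proposition 4.2 has a fixed threshold.

**Remark 4.6.** We do not remove the factor $\log k$ in item 2. Let $\rho(n,\epsilon)$ be the least rank of an $n\times n$ matrix with unit diagonal and all other entries in $[-\epsilon,\epsilon]$. We show in Appendix C that
$$\rho\big(\lceil m/(4k)\rceil,\ 1/(k-1)\big)\le D(m,k,0)\le\rho\big(m,\ 1/(2k)\big).$$
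The remaining factor at $\delta=0$ is thus the long-standing gap of $\log(1/\epsilon)$ in the bounds for $\rho$ (Alon, 2009).

## 5 Conclusion

We have determined the dimension of mean-pooled retrieval up to constants for error rates between $2^{-k}/m$ and $1/10$, and up to $\log k$ for smaller ones. In the first range, the better of two simple codes is always optimal. Random signs are best until $\log m$ reaches order $k/\delta$, and orthogonal circles are best afterwards. Training the embeddings or adding numerical precision improves on these by at most a constant factor.

Besides the gap in Remark 4.6, we leave open the range $m<2k^2$, the leading constants for $k\ge3$, and non-uniform distributions over sets.

## A Supporting Lemmas and Calculations

### A.1 Geometric Results

**Lemma A.1.** Let $\mathcal F$ be a family of subsets of a finite set $G$, all of the same size, and let $p_i\in\mathbb R^r$ for $i\in G$. Suppose that for all distinct $S,S'\in\mathcal F$,
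$$\operatorname{conv}\{p_i:i\in S\setminus S'\}\cap\operatorname{conv}\{p_j:j\in S'\setminus S\}=\emptyset.$$
Then $|\mathcal F|\le(|G|+1)^{2r}$.

*Proof.* If $r=0$, any two nonempty hulls meet, so $|\mathcal F|\le1$. Let $r\ge1$. By Radon's theorem, any $r+2$ elements of $G$ split into two nonempty parts whose hulls meet. If $\mathcal F$ shattered these elements, two members having these parts as traces would violate the hypothesis. So $\mathcal F$ has VC dimension at most $r+1\le2r$, and the Sauer–Shelah lemma gives the bound. $\square$

The next lemma is the barycentric spanner argument of Awerbuch and Kleinberg (2008).

**Lemma A.2.** Among any $n+1$ vectors in $\mathbb R^{d+1}$, all but at most $d+1$ lie in $(d+1)$ times the convex hull of the other $n$ vectors and their negatives.

*Proof.* Choose from the vectors a basis of their span with maximum volume. By Cramer's rule, every other vector has coordinates in $[-1,1]$ in this basis. $\square$

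**Proposition A.3 (Alon, 2009).** If an $n\times n$ real matrix has unit diagonal and all other entries in $[-\epsilon,\epsilon]$, where $1/(2\sqrt n)\le\epsilon<1/4$, then its rank is $\Omega\big(\log n/(\epsilon^2\log(1/\epsilon))\big)$.

### A.2 Probability Calculations

The following is a standard variance drop bound (compare Dembo et al., 2001).

**Lemma A.4.** Let $E$ be an event determined by $q$ i.i.d. variables and invariant under permuting them. Let $g$ be its conditional probability given the first $\nu$ variables, where $1\le\nu\le q$. Then $\operatorname{Var}g\le2\nu\,\mathbb P(E)/q$.

*Proof.* Take $L=\lfloor q/\nu\rfloor\ge q/(2\nu)$ disjoint groups of $\nu$ variables. The corresponding conditional probabilities $g_1,\dots,g_L$ are i.i.d., and $\operatorname{Cov}(\mathbf 1_E,g_i)=\operatorname{Var}g$. Therefore
$$0\le\operatorname{Var}\Big(\mathbf 1_E-\sum_ig_i\Big)=\operatorname{Var}\mathbf 1_E-L\operatorname{Var}g\le \mathbb P(E)-L\operatorname{Var}g.\qquad\square$$

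**Calculation A.5.** If $Z=\sum_b\sigma_by_b$ with independent uniform signs $\sigma_b$, then $\mathbb P(Z\ge\|y\|_2/2)\ge3/32$.

*Proof.* Since $\mathbb EZ^4\le3\|y\|_2^4$, the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge\|y\|_2^2/4)\ge3/16$. The result follows by symmetry. $\square$

## B Proofs of Main Results

Claims are proved where they are needed. Their proofs end with $\blacksquare$, and the proofs of the theorems end with $\square$. Throughout, we fix a scheme of dimension $d\ge1$ with error at most $\delta$.

### B.1 Proof of Theorem 4.3

*Proof.* We use three absolute constants, chosen in this order: a small $\epsilon>0$, a small $\kappa>0$, and a large $m_0$. If $m<m_0$, then $k\log m$ is bounded and the result follows from $d\ge1$. We may therefore assume
$$m\ge m_0,\qquad \delta d\le\kappa k^2,\qquad d\le k\log m,\tag{B.1}$$
since otherwise we are done. We will show that $d=\Omega(k\log m)$.

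Part I extends Lemma 3.1 to partial sets. Part II describes a random array of items by a short type. Part III shows that few arrays share a type.

**Part I.**

Say that a tuple in $[m]^k$ *fails* if its entries are distinct and form a set that is not retrieved. For a tuple $z$ of length at most $k$, let $\beta(z)$ be the probability that completing $z$ with independent uniform items gives a failing tuple. The empty tuple has $\beta\le\delta$.

We call $z$ *safe* if $\beta(z)\le3/10$, and *very safe* if $\beta(z)\le1/5$. We write $x_z$ for the sum of the embeddings of its entries.

**Claim B.1.** Let $z,z'$ be safe tuples of the same length, each with distinct entries. If $i$ occurs in $z$ but not $z'$, and $j$ occurs in $z'$ but not $z$, then $f_{ij}(x_z-x_{z'})>0$.

*Proof of Claim B.1.* Complete both tuples with the same uniform tuple $Q$, of length $q$. The probability that $Q$ repeats an item or meets $z$ or $z'$ is at most
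$$\frac{q^2/2+2q(k-q)}{m}\le\frac{2k^2}{3m}\le\frac13.$$
Since $1/3+3/10+3/10<1$, some $Q$ avoids this event and makes neither tuple fail. Both completed sets are then retrieved, and Lemma 3.1 applies. $\blacksquare$

Let $h=\max\{1,\lfloor\epsilon k\rfloor\}$, so that $\epsilon k/2\le h\le k/2$.

**Claim B.2.** Let $(S,A)$ be a uniformly random tuple of distinct items, where $S$ has length $h$ and $A$ has length $\nu\in[h]$. Then
$$\mathbb P(S\text{ is not very safe})\le\frac{400\delta h}{k},\qquad \mathbb P(S\text{ is very safe and }(S,A)\text{ is not safe})\le\frac{800\delta\nu}{k}.$$

*Proof of Claim B.2.* First let the entries be independent. Then $\beta(S)$ has mean at most $\delta\le1/10$, and by Lemma A.4 its variance is at most $2\delta h/k$. Given $S$, the variable $\beta(S,A)$ has mean $\beta(S)$ and variance at most $2\nu\beta(S)/(k-h)\le4\nu\beta(S)/k$.

Chebyshev's inequality with deviation $1/10$ bounds the two probabilities by $200\delta h/k$ and $400\delta\nu/k$. The entries are distinct with probability at least $1-k^2/(2m)\ge1/2$, so conditioning on this at most doubles the bounds. $\blacksquare$

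**Part II.**

Set
$$R=\lceil\log_2(2dk)\rceil,\qquad N=\lfloor m^{1/4}\rfloor,\qquad n=\lceil(d+1)/\epsilon\rceil.$$
By (B.1) and $k\le\sqrt m$, for large $m_0$ we have $n+RhN\le m\le N^5$. Draw uniformly, without replacement, $n$ *anchor* items and a *pool* of $N$ items for each position $(\ell,a)\in[R]\times[h]$. The pools are thus disjoint from each other and from the anchors.

A *word* $\omega$ chooses one item $\omega_{\ell,a}$ from each pool. There are $N^{Rh}$ words. We write $S_\ell=(\omega_{\ell,1},\dots,\omega_{\ell,h})$ for row $\ell$.

Let $\hat u_t=(u_t,1)\in\mathbb R^{d+1}$ and $K=\operatorname{conv}\{\pm\hat u_b:b\text{ is an anchor}\}$. For each $g\ge1$, fix a partition $\Pi_g$ of $[h]$ into at most $2^g$ blocks of size at most $\lceil h2^{-g}\rceil$.

We *mark* positions of a word by three rules:

1. Mark $(\ell,a)$ if $\hat u_{\omega_{\ell,a}}\notin(d+1)K$.
2. Mark all of row $\ell$ if $S_\ell$ is not very safe.
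3. Suppose that $S_\ell$ is very safe, and that $A$ is the restriction of a later row $S_{\ell+g}$ to a block of $\Pi_g$. If $(S_\ell,A)$ is not safe, mark all positions of $A$.

If $S_\ell$ is very safe, let $B_\ell$ be the set of anchors $b$ for which $(S_\ell,b)$ is not safe. Otherwise let $B_\ell=\emptyset$. The *cost* of the word is
$$X(\omega)=\#\{\text{marked positions}\}+10\sum_{\ell=1}^R|B_\ell|.$$

**Claim B.3.** The anchors and pools can be chosen so that at least half of all words have cost at most $Rh/2$.

*Proof of Claim B.3.* Choose the anchors, the pools and the word at random, and fix a position. By Lemma A.2 and exchangeability, rule 1 marks it with probability at most $(d+1)/(n+1)\le\epsilon$. By Claim B.2, rule 2 marks it with probability at most $400\delta h/k$, and rule 3 with probability at most
$$\sum_{g=1}^{R-1}\frac{800\delta\lceil h2^{-g}\rceil}{k}\le\frac{800\delta(h+R)}{k}.$$
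Claim B.2 with $\nu=1$ also gives $\mathbb E|B_\ell|\le800\delta n/k$. Hence
$$\frac{\mathbb EX}{Rh}\le\epsilon+\frac{1200\,\delta h}{k}+\frac{800\,\delta R}{k}+\frac{8000\,\delta n}{kh}.\tag{B.2}$$
Using (B.1) and $R=O((dk)^{1/4})$, we have
$$\frac{\delta R}{k}=O\big((\delta d/k^2)^{1/4}\big)=O(\kappa^{1/4}),\qquad \frac{\delta h}{k}\le\epsilon+\frac{\delta R}{k},\qquad \frac{\delta n}{kh}=O(\kappa/\epsilon^2).$$
Taking $\epsilon$ and then $\kappa$ small makes (B.2) at most $1/4$. Fix anchors and pools for which the mean cost is at most $Rh/4$, and apply Markov's inequality. $\blacksquare$

We keep this choice from now on. Define
$$Y(\omega)=\sum_{(\ell,a)\text{ unmarked}}8^{-\ell}\,\hat u_{\omega_{\ell,a}}.$$
By rule 1, $Y(\omega)\in h(d+1)K$. The usual volume bound, applied in the span of $K$, partitions $h(d+1)K$ into at most
$$\big(1+4h(d+1)8^{R+1}\big)^{d+1}=2^{O(dR)}$$
cells, such that any two points of a cell differ by an element of $8^{-R-1}K$.

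The *type* of a word consists of its set of marked positions, the sets $B_1,\dots,B_R$, and the cell containing $Y(\omega)$. The type determines the cost. The number of types is at most
$$2^{Rh}\cdot2^{Rn}\cdot2^{O(dR)}=2^{Rh+O(dR)}.\tag{B.3}$$

**Part III.**

**Claim B.4.** A type of cost $X$ is shared by at most $N^X$ words.

*Proof of Claim B.4.* Fix the type. Fix also the items at the marked positions, for which there are at most $N$ choices each. Now fix $\ell$ and the rows before $\ell$, and let $\mathcal F$ be the family of values of $S_\ell$ among words consistent with all of this information. Since the pools are disjoint, we may regard these values as sets. Let $r=|B_\ell|$. It suffices to show that $|\mathcal F|\le N^{10r}$, because we can then multiply over $\ell$.

If some member of $\mathcal F$ is not very safe, then all of row $\ell$ is marked and $|\mathcal F|=1$. So assume that every member is very safe. Choose an anchor $b_0$, outside $B_\ell$ if possible. For each item $i$ in the pools of row $\ell$, put
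$$p_i=\big(s_i(u_b)-s_i(u_{b_0})\big)_{b\in B_\ell}\in\mathbb R^r.$$
We will verify the hypothesis of Lemma A.1, which gives $|\mathcal F|\le(hN+1)^{2r}\le m^{2r}\le N^{10r}$.

Suppose that it fails for distinct $S,S'\in\mathcal F$. Then $\sum_i\alpha_ip_i=\sum_j\alpha'_jp_j$ for probability vectors $\alpha$ on $S\setminus S'$ and $\alpha'$ on $S'\setminus S$. Define
$$f=\sum_{i,j}\alpha_i\alpha'_jf_{ij},\qquad W=f(x_S-x_{S'}).$$
By construction, $f(u_b-u_{b_0})=0$ for all $b\in B_\ell$.

Let $A,A'$ be tuples of equal length, each with distinct entries lying outside the pools of row $\ell$. Averaging Claim B.1 over $i$ and $j$ shows that
$$(S,A)\text{ and }(S',A')\text{ are safe}\quad\Longrightarrow\quad f(x_{A'}-x_A)<W.\tag{B.4}$$
Taking $A$ and $A'$ empty gives $W>0$. If an anchor $b$ lies outside $B_\ell$, then so does $b_0$, and we can take $(A,A')$ to be $(b,b_0)$ or $(b_0,b)$. Therefore
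$$|f(u_b-u_{b_0})|\le W\qquad\text{for every anchor }b.\tag{B.5}$$

Let $\omega,\omega'$ be consistent words whose rows $\ell$ are $S,S'$. Consider their restrictions $A,A'$ to a block of $\Pi_g$ in row $\ell+g$. If $(S,A)$ and $(S',A')$ are both safe, then (B.4) applies. Otherwise the whole block is marked by rule 3, so $A=A'$. In both cases $f(x_{A'}-x_A)\le W$. Summing over the blocks gives
$$f\big(x_{S'_{\ell+g}}-x_{S_{\ell+g}}\big)\le2^gW.\tag{B.6}$$

The two words have the same marked positions, and they agree there and on the rows before $\ell$. Hence $Y(\omega)-Y(\omega')=(y,0)$, where
$$y=\sum_{g=0}^{R-\ell}8^{-\ell-g}\big(x_{S_{\ell+g}}-x_{S'_{\ell+g}}\big).$$
By (B.6),
$$f(y)\ge8^{-\ell}W\Big(1-\sum_{g\ge1}4^{-g}\Big)\ge\tfrac23\,8^{-R}W.\tag{B.7}$$

On the other hand, $Y(\omega)$ and $Y(\omega')$ lie in the same cell. So $(y,0)=\sum_b\gamma_b\hat u_b$, where $b$ ranges over the anchors and $\sum_b|\gamma_b|\le8^{-R-1}$. The last coordinate gives $\sum_b\gamma_b=0$, and therefore $y=\sum_b\gamma_b(u_b-u_{b_0})$. By (B.5), $f(y)\le8^{-R-1}W$. Since $W>0$, this contradicts (B.7). $\blacksquare$

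Claims B.3 and B.4, together with (B.3), give
$$\tfrac12N^{Rh}\le2^{Rh+O(dR)}\,N^{Rh/2}.$$
Taking logarithms and dividing by $R$ yields $\frac h2\log_2N\le h+O(d)$. For large $m_0$ we have $\log_2N\ge4$, so $d=\Omega(h\log N)=\Omega(k\log m)$. $\square$

### B.2 Proof of Theorem 4.4

*Proof.* Part I builds a matrix of rank at most $d$ and bounds its entries. Part II deduces the two inequalities.

**Part I.**

Let $n=\lfloor m/2\rfloor\ge k^2$, and draw $n$ disjoint ordered pairs of items $(i_a,j_a)$ uniformly at random. Define
$$M_{ab}=f_{i_aj_a}(u_{i_b}-u_{j_b}),\qquad a,b\in[n].$$
This matrix has rank at most $d$.

Choose uniformly a row $a$, a $(k-1)$-subset $B\subset[n]\setminus\{a\}$, and signs $\sigma\in\{\pm1\}^B$. Let $T_\sigma$ contain $i_b$ when $\sigma_b=1$ and $j_b$ when $\sigma_b=-1$. Each of the four sets $\{i_a\}\cup T_{\pm\sigma}$ and $\{j_a\}\cup T_{\pm\sigma}$ is a uniform $k$-subset. If all four are retrieved, two applications of Lemma 3.1 give
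$$\Big|\sum_{b\in B}\sigma_bM_{ab}\Big|<M_{aa}.\tag{B.8}$$

Fix a pairing for which (B.8) is violated with probability at most $4\delta$, and put $\eta=8\delta<1$. By Markov's inequality, there is a set $\mathcal A$ of at least $n/2$ rows, each of which violates (B.8) with probability at most $\eta$. These rows have $M_{aa}>0$, and we rescale them so that $M_{aa}=1$.

Fix $a\in\mathcal A$, and let $t_j$ be the number of $b\ne a$ with $|M_{ab}|\ge1/j$.

**Claim B.5.** If $j\in[k-1]$ and $\eta<4^{-j}$, then $t_j\le j-1+16jn\eta^{1/j}/k$.

*Proof of Claim B.5.* Assume $t_j\ge j$, put $p=(t_j-j+1)/n$, and call the indices counted by $t_j$ large. Draw the elements of $B$ one at a time, and form $j$ consecutive batches of $\lfloor(k-1)/j\rfloor\ge k/(4j)$ draws. Until $j$ large indices have appeared, each draw is large with conditional probability at least $p$. So $B$ contains $j$ large indices with probability at least
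$$\big(1-e^{-pk/(4j)}\big)^j\ge\Big(\tfrac12\min\{1,pk/(4j)\}\Big)^j.$$

Given $j$ large indices, with probability $2^{-j}$ their terms all take the sign of the sum of the remaining terms, where zero counts as positive. This violates (B.8). Thus $\eta^{1/j}\ge\frac14\min\{1,pk/(4j)\}$. Since $\eta^{1/j}<1/4$, we get $p\le16j\eta^{1/j}/k$. $\blacksquare$

For the small entries, we group terms as in Montgomery-Smith (1990).

**Claim B.6.** If $\tau\ge1$ is an integer and $\eta\le e^{-4\tau}$, then the off-diagonal entries of row $a$ with $|M_{ab}|<1/\tau$ have sum of squares at most $20n/(k\tau)$.

*Proof of Claim B.6.* Suppose not, and let $V$ be the sum of the squares of those entries whose index lies in $B$. Then $\mathbb EV\ge10/\tau$. Sampling without replacement does not increase the variance, so $\operatorname{Var}V\le\mathbb EV/\tau^2$. By Chebyshev's inequality, $V\ge5/\tau$ with probability at least $1/2$.

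In that event we can greedily form $\tau$ disjoint groups of indices in $B$, each with sum of squares in $[4/\tau^2,5/\tau^2)$. Condition on the signs outside the groups. By Calculation A.5 and symmetry, each group independently contributes at least $1/\tau$ in the direction of the outside sum with probability at least $3/32$. So (B.8) is violated with probability at least $\frac12(3/32)^\tau>e^{-4\tau}$, a contradiction. $\blacksquare$

**Part II.**

*The first inequality.* Let $\tau=\min\{k-1,\lfloor\frac14\log(1/\eta)\rfloor\}$. If $\tau=0$, then $k\log(1/\delta)=O(k)$ and Theorem 4.3 suffices. Otherwise it is enough to prove $d=\Omega(k\tau)$.

For $j\le\tau$ we have $\eta^{1/j}\le e^{-4\tau/j}$, which is less than $1/4$ and at most $(j/\tau)^2$. Claim B.5 therefore gives $t_j\le j+16nj^3/(k\tau^2)$.

Suppose $|M_{ab}|\ge1/\tau$, and let $j_0$ be the least $j$ with $|M_{ab}|\ge1/j$. Then
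$$\min\{M_{ab}^2,1\}\le\frac4{j_0^2}\le\frac4{\tau^2}+\sum_{j=j_0}^{\tau}\frac8{j^3}.$$
Summing over $b$, and using Claim B.6 and $n\ge k\tau$, we obtain for every $a\in\mathcal A$
$$\sum_{b\ne a}\min\{M_{ab}^2,1\}\le\frac{20n}{k\tau}+\frac{4t_\tau}{\tau^2}+\sum_{j=1}^\tau\frac{8t_j}{j^3}\le\frac{C_1n}{k\tau},\tag{B.9}$$
where $C_1\ge1$ is an absolute constant.

Keep each index of $\mathcal A$ independently with probability $k\tau/(4C_1n)$. Then discard each kept $a$ for which the sum in (B.9), restricted to kept $b$, is at least $1$. By Markov's inequality, a kept index survives with probability at least $3/4$.

Some outcome therefore leaves a principal submatrix $M'$ of size $n'=\Omega(k\tau)$. Its diagonal entries equal $1$. In each row, no off-diagonal entry reaches $1$ in absolute value, so their squares sum to less than $1$. Hence
$$d\ge\operatorname{rank}M'\ge\frac{(\operatorname{tr}M')^2}{\|M'\|_F^2}\ge\frac{n'}2=\Omega(k\tau).$$

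*The second inequality.* Put $L=\min\{\log(1/\delta)/k,\ \log m\}$. We must show that $d=\Omega(k^2L/\log k)$. If $k\le5$, this follows from Theorem 4.3. If $L\le C_2\log k$, for an absolute constant $C_2$ chosen below, it follows from the first inequality.

In the remaining case, $\eta<4^{-(k-1)}$ for large $C_2$. By Claim B.5, each row of $\mathcal A$ has at most $\Delta=k+16n\eta^{1/(k-1)}$ off-diagonal entries of absolute value at least $1/(k-1)$. Join $a,b\in\mathcal A$ if $M_{ab}$ or $M_{ba}$ is such an entry. This graph has average degree at most $2\Delta$, so by Turán's theorem it has an independent set of size
$$n'\ge\frac{n/2}{2\Delta+1}=\Omega\big(\min\{n/k,\ \eta^{-1/(k-1)}\}\big).$$

Since $n/k\ge\sqrt n$, for large $C_2$ we have $\log n'\ge L/2-O(1)\ge L/4\ge2\log k$. Proposition A.3 thus applies to the corresponding principal submatrix with $\epsilon=1/(k-1)$, and gives $d=\Omega(k^2L/\log k)$. $\square$

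## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 3.2

*Proof.* For the bound on $m$, we may assume $m\ge3$ and restrict to the affine hull of the embeddings, which has dimension at least one. For $T\subset[m]$, let $K_T=\operatorname{conv}\{u_t:t\in T\}$.

For distinct $i,j\notin T$ and any $t,t'\in T$, Lemma 3.1 gives $f_{ij}(u_i+u_t)>f_{ij}(u_j+u_{t'})$. The sets $(u_i+K_T)/2$ for $i\notin T$ are therefore disjoint, and each has volume $2^{-d}\operatorname{vol}K_T$. If $I$ is a set of $2^{d+1}$ items outside $T$, then $K_{T\cup I}$ contains those with $i\in I$. Hence $\operatorname{vol}K_{T\cup I}\ge2\operatorname{vol}K_T$.

Start from $d+1$ embeddings that span a simplex of maximum volume. By maximality, every embedding has all barycentric coordinates at most $1$. So $K_{[m]}$ lies in a simplex with $d^d$ times that volume. The volume can thus double at most $d\log_2d$ times, which gives the bound.

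For the construction, let $n=\lceil\log_2m\rceil$. Start from $m$ distinct unit vectors $(\sigma,1,0)/\sqrt{n+1}\in\mathbb R^{n+2}$ with $\sigma\in\{\pm1\}^n$. All pairs are retrieved if, for all distinct $x,y,z$ among the vectors,
$$H(x;y,z)=1+\langle y,z\rangle-\langle x,y\rangle-\langle x,z\rangle=\langle y-x,z-x\rangle$$
is positive. Initially every such quantity is nonnegative, because the vectors are vertices of a cube.

Process the vectors one at a time. Replace the current vector $x$ by $x\cos\theta+e_{n+2}\sin\theta$, with $\theta>0$ small enough that all positive quantities stay positive. Let $y,z$ be distinct unprocessed vectors, which are orthogonal to $e_{n+2}$.

- If $H(x;y,z)$ was zero, it becomes $(1-\cos\theta)(1+\langle y,z\rangle)$.
- If $H(y;x,z)$ was zero, it becomes $(1-\cos\theta)(1-\langle y,z\rangle)$.

Both values are positive, since $y\ne\pm z$. Each quantity is therefore positive from the moment the first of its three vectors is processed. $\square$

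### C.2 Proof of Proposition 4.2

*Proof.* First take the $u_i$ independent and uniform in $\{\pm1/\sqrt d\}^d$. For fixed $S$ and $i$, the quantity $\langle u_i,x_S\rangle-\mathbf 1[i\in S]$ is a sum of at most $kd$ independent uniform terms $\pm1/d$. By Hoeffding's inequality, it has absolute value at least $1/2$ with probability at most $2e^{-d/(8k)}$. The expected error is thus at most $2me^{-d/(8k)}$. This is at most $\delta$ for some $d=O(k\log(m/\delta))$. It is below $m^{-k}$ for some $d=O(k^2\log m)$, and then some outcome has error $0$.

Next, for $\delta>0$, divide the items as evenly as possible among $r=\lceil k^2/\delta\rceil$ mutually orthogonal unit circles in $\mathbb R^{2r}$, at distinct points. Suppose the items of $S$ lie on different circles. Then $\langle u_i,x_S\rangle$ equals $1$ for $i\in S$ and is smaller for $i\notin S$. Two distinct random items share a circle with probability at most $(\lceil m/r\rceil-1)/(m-1)\le1/r$. The error is therefore at most $\binom k2/r\le\delta$.

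Finally, let $t=\lceil\log m/\log k\rceil$ and choose a prime $q\in(kt,2kt]$. Since $q^t\ge m$, we can assign to the items distinct polynomials of degree less than $t$ over $\mathbb F_q$. Let $u_i\in\mathbb R^{q^2}$ be the normalized indicator of the graph of polynomial $i$. Distinct embeddings have inner product in $[0,(t-1)/q]$. So $\langle u_i,x_S\rangle\ge1$ for $i\in S$, while $\langle u_i,x_S\rangle\le k(t-1)/q<1$ for $i\notin S$. $\square$

### C.3 Proofs of Corollary 4.5 and Remark 4.6

*Proof of Corollary 4.5.* The upper bounds follow from Proposition 4.2.

For items 1 and 2, Theorem 4.3 suffices if $k^2/\delta\le k\log m$. Otherwise it gives $D=\Omega(k\log m)$. When $\delta\ge2^{-k}/m$, we have
$$k\log(m/\delta)\le2k\log m+\min\{k\log(1/\delta),\,k^2\},$$
so the first inequality of Theorem 4.4 gives item 1. For every $\delta$, we have
$$\Phi\le k\log m+\min\{k\log(1/\delta),\,k^2\log m\},$$
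so the second inequality gives item 2.

Item 3 follows from Theorems 4.3 and 4.4, since
$$\min\{k\log(m/\delta),\,k^2\}\le\min\{k\log m,\,k^2/\delta\}+\min\{k\log(1/\delta),\,k^2\}.\qquad\square$$

*Proof of Remark 4.6.* When $\delta=0$, we may take $\mathcal A=[n]$ in Section B.2, and Claim B.5 gives $t_{k-1}\le k-2$. By Turán's theorem, there is a principal submatrix of size at least $n/(2k-3)\ge m/(4k)$ whose off-diagonal entries are smaller than $1/(k-1)$ in absolute value. This proves the lower bound.

Conversely, factor a matrix attaining $\rho(m,1/(2k))$ as $(\langle w_i,u_t\rangle)_{i,t}$, and set $s_i=\langle w_i,\cdot\rangle$. Then $s_i(x_S)\ge1-(k-1)/(2k)>1/2$ for $i\in S$, and $s_j(x_S)\le1/2$ for $j\notin S$. Every $k$-subset is therefore retrieved. $\square$
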